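# AMPLITUDE-DEPENDENT RESTRICTED ISOMETRY CONDITIONS FOR GREEDY PURSUITS ASSISTED WEIGHTED ℓ₁-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy Pursuits assisted Weighted ℓ₁-minimization (GP-Wℓ₁) turns the votes of several support estimates into weights. Its known error bound improves on the classical ℓ₁ guarantee only when the votes are assumed to be accurate. In this article, we enlarge the estimates by one run of a thresholding pursuit, tuned with a bound on the restricted isometry constant and a margin. We prove an error bound of the same form under the weaker condition $\delta_{K+b}<\sqrt{b_w/(b_w+k_w)}$. Here $b_w$ measures the weights off the support, and $k_w\le K$ is a weighted effective sparsity that is small when the amplitudes decay. With no votes, the condition equals the sharp ℓ₁ condition of order $K+b\ge 4K/3$ for signals of constant magnitude, and it is strictly weaker for all other $K$-sparse signals. If $K$ is large and the effective sparsity is a sufficiently small fraction of $K$, any fixed bound on $\delta_{\lfloor\rho K\rfloor}$ below $\rho/(2-\rho)$ suffices, where $0<\rho\le1$. No decoder can improve this threshold. Random column gains extend it, with high probability, to any fixed signal.**

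***Index Terms*—Weighted ℓ₁-minimization, greedy pursuits, restricted isometry property, firm thresholding**

## I. INTRODUCTION

Compressive Sensing (CS) estimates a nearly $K$-sparse signal $x\in\mathbb R^n$ from $y=\Phi x+v$, where $\Phi\in\mathbb R^{m\times n}$ and $\|v\|\le\epsilon$. Throughout, $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm. The Restricted Isometry Property (RIP) is measured by the smallest $\delta_s$ such that

$$(1-\delta_s)\|h\|^2\le\|\Phi h\|^2\le(1+\delta_s)\|h\|^2 \tag{1}$$

for every $s$-sparse $h$. Both ℓ₁-minimization [2] and Greedy Pursuits (GPs), such as Orthogonal Matching Pursuit (OMP) and iterative thresholding, have guarantees in terms of $\delta_s$.

*Motivation and Relation to Prior Work:* Narayanan, Sahoo and Makur [1] introduced GP-Wℓ₁ for the situation in which nothing is known about the support. Their theorem, however, takes the accuracy of the GPs as a hypothesis. It does not show that a pursuit can supply useful votes on a matrix for which ℓ₁-minimization fails.

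Exact recovery by Weighted ℓ₁-minimization (Wℓ₁) with fixed weights depends only on the support and signs of $x$. A pursuit also responds to the amplitudes. This article quantifies that advantage. We obtain one deterministic RIP condition that accounts for both the votes and the amplitudes. It holds whenever the bound of [1] applies, and it goes beyond the sharp ℓ₁ condition even when there are no votes. As in [1], only one convex program is solved.

## II. PRIOR WORKS

Let $\hat T_1,\dots,\hat T_L$ be support estimates, and let $N_l$ consist of the indices that lie in exactly $l$ of them. GP-Wℓ₁ sets $w_i=1-l/L$ on $N_l$ and solves

$$\hat x\in\arg\min_{\tilde x}\|\tilde x\|_{1,w}\quad\text{s.t.}\quad\|\Phi\tilde x-y\|\le\epsilon, \tag{2}$$

where $\|\tilde x\|_{1,w}=\sum_iw_i|\tilde x_i|$. Empty estimates give $w\equiv1$, which we call the case of no votes.

Let $T$ index the $K$ largest entries of $x$. Suppose the union of the estimates has $aK$ elements, a fraction $\alpha'$ of which lie in $T$, and let $|N_L\cap T|=\beta'K$. Theorem 1 of [1] bounds $\|\hat x-x\|$ by a linear combination of $\epsilon$ and the weighted tail

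$$W=\sum_{l=0}^{L-1}\Big(1-\frac lL\Big)\|x_{N_l\cap T^c}\|_1 .$$

Its proof requires the denominators of its constants to be positive, that is,

$$1-\delta_{(a+1)K}>\frac{\chi^2}{a}(1+\delta_{aK}),\qquad \chi^2=1-\beta'+a(1-\alpha'). \tag{3}$$

Needell, Saab and Woolf [4], extending [3], obtain (3) with another $\chi$. They write $w$ as a convex combination of nested binary weight vectors, and $\chi\sqrt K$ is the same combination of the distances of these vectors from $\mathbf 1_{T^c}$.

For $w\equiv1$, Cai and Zhang [5] proved that

$$\delta_{K+b}<\sqrt{b/(b+K)} \tag{4}$$

suffices. For each fixed ratio $b/K\ge1/3$, they showed that the constant cannot be raised. Lower orders are settled in [6], and [7] extends (4) to one support estimate. None of these conditions involves the amplitudes.

Amplitude decay is known to help OMP [8] and reweighting [9], [10]. The sharp uniform condition for $K$ steps of OMP is (4) with $b=1$ [11]. Wen, Zhang and Yu [12] analyzed OMP through the ratios $\|x_P\|_1^2/\|x_P\|^2$, and we adopt their measure. The unweighted case $b=1$ of our condition is therefore close to existing OMP theory. Our contribution concerns arbitrary $b$ and $w$.

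The pursuit below uses firm shrinkage [13], which corresponds to the minimax concave penalty [14]. Lowering a threshold gradually while counting false selections is an idea from [15], [16]. Here the slope of the shrinkage is matched to the RIP constant, and the count is made without increasing the RIP order.

## III. PROPOSED REFINEMENT OF THE WEIGHTS

The method takes integers $K,b\ge1$ with $s=K+b\le n$, and two numbers $\delta_0,\gamma\in(0,1)$. The first is an upper bound on $\delta_s$ and the second is a margin. Define $\delta\in(\delta_0,1)$ and $\Delta$ by

$$\Delta=\frac{\delta^2}{1-\delta^2}=\Big(1+\frac\gamma2\Big)\frac{\delta_0^2}{1-\delta_0^2}.$$

The remaining parameters are

$$g=\delta-\delta_0,\qquad \sigma=\frac{\sqrt{\gamma g}}{12},\qquad C_0=\frac3g+\frac2{\delta(1-\delta)},$$

$$\mu=\frac{g\sigma}{3C_0},\qquad \omega=\sqrt{\frac{(1-\delta^2)\gamma}{8}},\qquad r=\Big\lceil\frac{\gamma b}2\Big\rceil .$$

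Note that $\mu\le\sigma\le1/12$. Firm shrinkage at level $\lambda\ge0$ is

$$\eta(u;\lambda)=\operatorname{sgn}(u)\min\{|u|,\ (|u|-\lambda)_+/\delta\}.$$

It vanishes for $|u|\le\lambda$, equals $u$ for $|u|\ge\lambda/(1-\delta)$, and is $1/\delta$-Lipschitz in each argument.

---

**Algorithm 1** GP-Wℓ₁ with refined support estimates

**Require:** $\Phi$, $y$, $\epsilon$, $K$, $b$, $\delta_0$, $\gamma$ and $\hat T_1,\dots,\hat T_L$

1. Form the vote weights $w$. Put $\tau_t=2(1-\mu)^t\|y\|/\sigma$ and $\theta_t=\tau_t/\sqrt b$.
2. Starting from $u^0=z^0=0$, iterate
$$u^{t+1}=z^t+\Phi^\top(y-\Phi z^t),\qquad z_i^{t+1}=\eta(u_i^{t+1};\theta_{t+1}w_i).$$
Stop with $z=z^t$ at the first $t$ for which $\tau_t\le\epsilon$ or $\delta_0\|z^{t+1}-z^t\|>\sigma\tau_{t+1}$. If there is no such $t$, let $z=\lim_t z^t$.
3. Form a set $S$ of size $s-r$ from all indices with $w_i<\omega$, followed by the remaining indices with the largest $|z_i|$.
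4. Replace each $\hat T_l$ by $\hat T_l\cup S$, and solve (2) with the resulting vote weights $w'$.

---

Thus $w'=0$ on $S$ and $w'=w$ elsewhere. The limit in step 2 is needed only when $\epsilon=0$. It exists because the increments are then summable.

### A. Theoretical Analysis of the Refined GP-Wℓ₁

For a set $T$ of $K$ indices, define

$$b_w=\min_{B\subset T^c,\ |B|=b}\|w_B\|^2,\qquad k_w=\max_{P\subset T,\ x_P\ne0}\frac{\|x_P\|_{1,w}^2}{\|x_P\|^2},$$

with $k_w=0$ if $x_T=0$. By the Cauchy–Schwarz inequality, $k_w\le\|w_T\|^2\le K$. Our condition is that $b_w>0$ and

$$\delta_{K+b}<\sqrt{\frac{b_w}{b_w+k_w}}. \tag{5}$$

Equivalently, there are $\delta_0,\gamma\in(0,1)$ such that

$$\delta_{K+b}\le\delta_0,\qquad b_w-\frac{\delta_0^2}{1-\delta_0^2}\,k_w\ge\gamma b. \tag{6}$$

**Theorem 1:** Let $x\in\mathbb R^n$ and $y=\Phi x+v$ with $\|v\|\le\epsilon$. Let $T$ be any set of $K$ indices, for instance those of the largest entries of $x$. Let $\hat T_1,\dots,\hat T_L$ be arbitrary, and suppose that (6) holds. Then Algorithm 1, run with these $\delta_0$ and $\gamma$, is well defined, and every output obeys

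$$\|\hat x-x\|\le D_1\epsilon+\frac{D_2}{\sqrt b}\sum_{l=0}^{L-1}\Big(1-\frac lL\Big)\|x_{N_l\cap T^c}\|_1. \tag{7}$$

The constants $D_1$ and $D_2$, given in (20), depend only on $\delta_0$ and $\gamma$.

*Proof:* The argument applies to any $w\in[0,1]^n$, with $W=\|x_{T^c}\|_{1,w}$. We use two standard facts. First, for $|A|\le s$,

$$\|I-\Phi_A^\top\Phi_A\|\le\delta_0,\qquad\|\Phi_A\|\le\sqrt2. \tag{8}$$

Second, if $\|f\|_1\le\Lambda$ and $\|f\|_\infty\le\Lambda/q$ for an integer $1\le q\le s$, then

$$\|f\|\le2\Lambda/\sqrt q,\qquad\|\Phi f\|\le3\Lambda/\sqrt q. \tag{9}$$

To see this, split $f$ as in [2] into blocks $f_1,f_2,\dots$ of $q$ entries in order of decreasing magnitude. Then $\|f_1\|\le\Lambda/\sqrt q$ and $\|f_{j+1}\|\le\|f_j\|_1/\sqrt q$, and summing gives (9).

*Step 1: The tail is converted into noise.* Since $k_w\delta_0^2/(1-\delta_0^2)\le b_w\le b$, condition (6) gives $b_w-\Delta k_w\ge\gamma b/2$.

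Let $R_1=\{i\notin T:w_i<\omega\}$. Let $R_2$ index the $\lfloor\omega^2b\rfloor$ largest entries of $x$ outside $T\cup R_1$, or all of them if there are fewer. Put

$$R=R_1\cup R_2,\qquad H=T\cup R,\qquad\bar x=x_H.$$

On any subset of $R$ with at most $b$ elements, the squared weights sum to at most $2\omega^2b<b_w$. Hence $|R|<b$ and $\|w_R\|^2\le(1-\delta^2)\gamma b/4$.

Set $\bar k=k_w+\|w_R\|^2$. The Cauchy–Schwarz inequality gives

$$\|\bar x_P\|_{1,w}\le\sqrt{\bar k}\,\|\bar x_P\|\quad\text{for every }P. \tag{10}$$

If $B\subset H^c$ and $|B|=s-|H|$, then $B\cup R$ is a $b$-element subset of $T^c$. Therefore

$$\|w_B\|^2-\Delta\bar k\ge b_w-\Delta k_w-\frac{\|w_R\|^2}{1-\delta^2}\ge\frac{\gamma b}4. \tag{11}$$

In particular, $\Delta\bar k\le b$, and so $\bar k\le b/\delta^2$. Also $|B|\ge\|w_B\|^2\ge3\gamma b/4$, which gives $|H|\le s-r$. Since $H$ contains every index with $w_i<\omega$, step 3 of the algorithm is well defined.

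Outside $T\cup R_1$, the ℓ₁-norm of $x$ is at most $W/\omega$. Apply (9) to $x_{H^c}$ with $\Lambda=W/\omega$ and $q=\lfloor\omega^2b\rfloor+1$. This yields

$$\|y-\Phi\bar x\|\le\nu:=\epsilon+\frac{3W}{\omega^2\sqrt b}.$$

*Step 2: Two scalar inequalities.* For real $u,\xi$ and $\lambda\ge0$,

$$\delta^2(\eta(u;\lambda)-\xi)^2-(u-\xi)^2\le\delta^2\big(2\lambda|\xi|-(1-\delta^2)\xi^2\big)_+, \tag{12}$$

$$\delta^2\eta(u;\lambda)^2-u^2\le-\lambda^2\qquad\text{if }|u|\ge\lambda. \tag{13}$$

Inequality (13) follows from $|u|\ge\delta|\eta(u;\lambda)|+\lambda$.

For (12), assume $u\ge0$ by symmetry. If $u\le\lambda$, the left side equals

$$\delta^2\big(2u\xi-(1-\delta^2)\xi^2\big)-\big(u-(1-\delta^2)\xi\big)^2,$$

and the claim follows. If $u\ge\lambda/(1-\delta)$, the left side is nonpositive. Between these two points it equals $(u-\lambda-\delta\xi)^2-(u-\xi)^2$. This is affine in $u$, so the endpoint cases suffice.

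Take $\lambda=\theta w_i$ and $\xi=\bar x_i$, and let $P$ be the set on which the right side of (12) is positive. By (10), the sum of the right sides over all $i$ is at most

$$\delta^2\big(2\theta\sqrt{\bar k}\,\|\bar x_P\|-(1-\delta^2)\|\bar x_P\|^2\big)\le\Delta\bar k\,\theta^2. \tag{14}$$

*Step 3: An invariant and the error it implies.* For the analysis, continue the recursion regardless of stopping. Write

$$e_t=\|z^t-\bar x\|,\qquad S_t=\operatorname{supp}z^t,\qquad A_t=H\cup S_{t-1}\cup S_t,$$

with $S_{-1}=\emptyset$. Note that $S_t=\{i:|u_i^t|>\theta_tw_i\}$. Consider the statement

**I($t$):** $|A_t|<s$, and $\|(u^{t+1}-u^t)_A\|\le\sigma\tau_t$ for every $A\supset A_t$ with $|A|\le s$.

Statement I(0) holds because $|H|<s$ and $\|\Phi_A^\top y\|\le2\|y\|=\sigma\tau_0$.

Assume I($t$). We have

$$u^{t+1}-\bar x=(I-\Phi^\top\Phi)(z^t-\bar x)+\Phi^\top(y-\Phi\bar x).$$

For $A\supset A_t$ with $|A|\le s$, (8) and I($t$) therefore give

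$$\|(u^{t+1}-\bar x)_A\|\le\delta_0e_t+2\nu,\qquad\|(u^t-\bar x)_A\|\le\delta_0e_t+2\nu+\sigma\tau_t. \tag{15}$$

Summing (12) over $A_t$, and using (14) with $\Delta\bar k\le b$, gives $\delta^2e_t^2\le\|(u^t-\bar x)_{A_t}\|^2+\tau_t^2$. Consequently

$$g\,e_t\le(1+\sigma)\tau_t+2\nu. \tag{16}$$

Let $t_1$ be the first $t$ with $\sigma\tau_t\le2\nu$, or $t_1=\infty$ if there is none. In Steps 4 and 5 we fix $t<t_1$, assume I(0), …, I($t$), and prove I($t+1$). In this range, $2\nu<\sigma\tau_t$ and $e_t\le2\tau_t/g$.

*Step 4: Three consecutive supports fit within the RIP order.* We claim that $|A_t\cup S_{t+1}|<s$. Otherwise, choose $A$ with $A_t\subset A\subset A_t\cup S_{t+1}$ and $|A|=s$. Put $B=A\setminus H$.

Obtain $\tilde u$ from $u^t$ by raising the magnitude of each entry in $B\setminus S_t$ to $\theta_tw_i$. Keep its sign, choosing either sign for a zero entry. Then $\eta(\tilde u_i;\theta_tw_i)=z_i^t$ for all $i$, and $|\tilde u_i|\ge\theta_tw_i$ on $B$. Sum (12) over $H$ and (13) over $B$. By (14) and (11),

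$$\|(\tilde u-\bar x)_A\|^2\ge\delta^2e_t^2+\gamma\tau_t^2/4. \tag{17}$$

Each modified index lies in $S_{t-1}$ or in $S_{t+1}$. In the first case its entry moves by at most $|u_i^t-u_i^{t-1}|$. In the second it moves by at most $|u_i^{t+1}-u_i^t|+\mu\theta_tw_i$. From I($t-1$), I($t$) and $|B|\le b$, we obtain

$$\|\tilde u-u^t\|\le\sigma\tau_{t-1}+\sigma\tau_t+\mu\tau_t\le4\sigma\tau_t,$$

where the first term is absent for $t=0$. Now (15) and the Cauchy–Schwarz inequality give

$$\|(\tilde u-\bar x)_A\|^2\le(\delta_0e_t+6\sigma\tau_t)^2\le\Big(\frac{\delta_0^2}{\delta^2}+\frac{144\sigma^2}{\gamma}\Big)\Big(\delta^2e_t^2+\frac{\gamma\tau_t^2}4\Big).$$

The first factor is less than one, since $144\sigma^2/\gamma=g$ and $\delta_0/\delta<1-g$. As $\tau_t>0$, this contradicts (17).

*Step 5: The next increment is small.* Let $A=A_t\cup S_{t+1}$. Lowering the threshold from $\theta_t$ to $\theta_{t+1}$ changes the shrinkage of $u^{t+1}$ only on

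$$J=\{i:\theta_{t+1}w_i<|u_i^{t+1}|<\theta_tw_i/(1-\delta)\}\subset S_{t+1}.$$

Let $J_1=\{i\in J:|\bar x_i|\le2\theta_tw_i/(1-\delta)\}$. Then $\|\bar x_{J_1}\|^2\le2\theta_t\|\bar x_{J_1}\|_{1,w}/(1-\delta)$, so (10) gives

$$\|\bar x_{J_1}\|\le\frac{2\tau_t}{\delta(1-\delta)}.$$

On $J\setminus J_1$ we have $|\bar x_i|>2|u_i^{t+1}|$, and hence $|u_i^{t+1}|\le|u_i^{t+1}-\bar x_i|$. By (15),

$$\theta_{t+1}\|w_J\|\le\|u_J^{t+1}\|\le\|(u^{t+1}-\bar x)_A\|+\|\bar x_{J_1}\|\le C_0\tau_t.$$

The two Lipschitz bounds on $\eta$, together with $\theta_t\le2\theta_{t+1}$, imply

$$\delta\|z^{t+1}-z^t\|\le\|(u^{t+1}-u^t)_A\|+\mu\theta_t\|w_J\|\le(\sigma+2C_0\mu)\tau_t.$$

Since $\mu(2C_0+\sigma)\le g\sigma$, it follows that

$$\delta_0\|z^{t+1}-z^t\|\le\big((1-g)\sigma+2C_0\mu\big)\tau_t\le\sigma\tau_{t+1}. \tag{18}$$

Step 4 gives $|A_{t+1}|<s$. Moreover, $u^{t+2}-u^{t+1}=(I-\Phi^\top\Phi)(z^{t+1}-z^t)$. Thus (8) and (18) prove I($t+1$).

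*Step 6: The output of the pursuit.* For $t<t_1$, both $\tau_t>\epsilon$ and (18) hold, so the pursuit does not stop before $t_1$.

If $t_1=\infty$, then $\nu=0$, and (16) gives $z=\bar x$. Otherwise, (16) gives $e_{t_1}\le6\nu/(\sigma g)$. By the stopping rule, the increments accepted from time $t_1$ onward have total length at most $\sigma\tau_{t_1}/(\mu\delta_0)$. In both cases,

$$\|z-\bar x\|\le C_1\nu,\qquad C_1=\frac6{\sigma g}+\frac2{\mu\delta_0}.$$

*Step 7: The weighted program.* Both $S$ and $H$ contain $\{i:w_i<\omega\}$, and $|S|\ge|H|$. The choice of $S$ thus gives $\|z_{H\setminus S}\|\le\|z_{S\setminus H}\|\le\|z-\bar x\|$. Hence

$$\|x_{H\setminus S}\|\le2\|z-\bar x\|. \tag{19}$$

By (10) and $W\le\sqrt b\,\nu$,

$$\|x\|_{1,w'}\le2\sqrt{\bar k}\,C_1\nu+W\le(2C_1/\delta+1)\sqrt b\,\nu.$$

Let $\hat x$ be feasible with $\|\hat x\|_{1,w'}\le\|x\|_{1,w'}$, and put $h=\hat x-x$. Then $\|\Phi h\|\le2\epsilon$. Since $w'\ge\omega$ outside $S$,

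$$\Lambda:=\|h_{S^c}\|_1\le2\|x\|_{1,w'}/\omega.$$

Let $f$ be $h_{S^c}$ with its $r$ largest entries removed. The vector $h-f$ is $s$-sparse, and (9) applies to $f$ with $q=r$. Therefore

$$\|h\|\le\frac{2\epsilon+\|\Phi f\|}{\sqrt{1-\delta_0}}+\|f\|\le\frac{2\epsilon+5\Lambda/\sqrt r}{\sqrt{1-\delta_0}}\le D_1\nu.$$

This is (7), with

$$D_1=\frac1{\sqrt{1-\delta_0}}\Big(2+\frac{15(2C_1/\delta+1)}{\omega\sqrt\gamma}\Big),\qquad D_2=\frac{3D_1}{\omega^2}. \tag{20}$$

The set of such $\hat x$ is nonempty, closed and bounded, so a minimizer exists. □

*Remark 1:* For $\epsilon>0$, the pursuit takes $O(1+\log_+(\|y\|/\epsilon))$ iterations, each with one product by $\Phi$ and one by $\Phi^\top$. If $x\neq0$ is supported on $T$ and $\epsilon=0$, recovery is exact and the limit can be avoided. Indeed, by (16) and (19), after $O(1+\log(\|x\|/\min_{x_i\ne0}|x_i|))$ iterations the set $S$ contains the support. Then $\|x\|_{1,w'}=0$ and $\hat x=x$. The implied constants depend only on $\delta_0$ and $\gamma$.

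*Remark 2:* Condition (5) is weaker than those of [1] and [4] for every signal. Let $E=\|w-\mathbf 1_{T^c}\|^2$, suppose that $E<b$, and let $B$ attain $b_w$. The vector $\mathbf 1_B$ lies within distance $\sqrt E$ of the line through $w_{T\cup B}$. Hence

$$1-\frac Eb\le\frac{(\sum_{i\in B}w_i)^2}{b\,(b_w+\|w_T\|^2)}\le\frac{b_w}{b_w+k_w}.$$

For both choices of $\chi$ in Section II we have $E\le\chi^2K$. This follows by counting nonzero entries for [1], and by the triangle inequality for [4]. Now (3) forces $\delta_{(a+1)K}<1-\chi^2/a$. With $b=aK$, condition (5) already holds when $\delta_{(a+1)K}<\sqrt{1-\chi^2/a}$. The improvement is in the condition. We do not claim that the constants (20) are smaller than the earlier ones.

*Remark 3:* Consider one estimate of weight $\omega_0$, with $p_1K$ misses, $p_2K$ false indices and accuracy at least one half. Then $p_1+p_2\le1$. The condition of [7] is

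$$\delta_{K+b}<\sqrt{\frac b{b+\chi_0^2K}},\qquad\chi_0=\omega_0+(1-\omega_0)\sqrt{p_1+p_2}\le1.$$

For $b>K$, this also implies (5). Indeed, $b_w>0$ and $b_w\ge b\,(1-(1-\omega_0^2)p_2)$, while

$$k_w/K\le\omega_0^2+(1-\omega_0^2)p_1\le\chi_0^2-(1-\omega_0^2)p_2\le\chi_0^2\,b_w/b.$$

*Remark 4:* With no votes, write $k$ for $k_w$. Then (5) becomes

$$\delta_{K+b}<\sqrt{b/(b+k)}. \tag{21}$$

We have $k=K$ only when all $K$ magnitudes on $T$ are equal and nonzero. For every other signal, (21) is strictly weaker than (4). Standard ℓ₁-minimization cannot share this gain, because its counterexamples in [5] remain counterexamples when their nonzero magnitudes are changed.

The right side of (21) cannot be raised for all parameters, whatever the decoder. Let $\mathbf e$ be a unit vector with $N$ equal nonzero entries, and let $p\le N$. Choose $\Phi$ with

$$\Phi^\top\Phi=(1+d)(I-\mathbf e\mathbf e^\top),\qquad d=\frac p{2N-p}. \tag{22}$$

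Since $\langle\mathbf e,h\rangle^2\le(p/N)\|h\|^2$ for $p$-sparse $h$, we have $\delta_p\le d$, while $\Phi\mathbf e=0$. Take $K=3b$, $N=2K$ and $p=K+b$. Then $d=1/2=\sqrt{b/(b+K)}$, and splitting $\mathbf e$ in half gives two $K$-sparse signals with equal measurements.

## IV. RESULTS FOR SPECIFIC SIGNALS

The results of this section are analytical. No simulations are reported.

*The voting example of [1]:* Here $K=6$, $L=3$ and $aK=8$. The nonzero weights on $T$ are $1/3$ and $2/3$. These are also the only weights below one on $T^c$. For $b=8$, we get $k_w\le5/9$ and $b_w=59/9$. The single-constant condition (18) of [1] is $\delta_{14}<1/3$. Theorem 1 applies to all amplitudes when $\delta_{14}<\sqrt{59}/8\approx0.96$.

In the rest of the section there are no votes.

*Geometrically decaying signals:* Suppose each sorted magnitude on $T$ is at most $q<1$ times the preceding one. The sorted magnitudes $a_j$ on any subset then satisfy $a_j\le q^{j-i}a_i$ for $j>i$. Thus

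$$\Big(\sum_ja_j\Big)^2\le\Big(1+\frac{2q}{1-q}\Big)\sum_ja_j^2,$$

and $k\le(1+q)/(1-q)$. For $q=0.9$, the condition $\delta_{K+81}<0.9$ suffices for every $K$.

*Signals with spread amplitudes:* When $k/K$ is small, Theorem 1 reaches the limit of identifiability.

**Corollary 1:** Fix $\rho\in(0,1]$, and let $n\ge2K$.

(a) For each $0<d<\rho/(2-\rho)$, there are positive $\kappa,K_0,D_1',D_2'$, depending only on $\rho$ and $d$, with the following property. If $K\ge K_0$ and $\delta_{\lfloor\rho K\rfloor}\le d$, then Algorithm 1, with parameters determined by $\rho,d,K$, gives

$$\|\hat x-x\|\le D_1'\epsilon+D_2'\|x_{T^c}\|_1/\sqrt K \tag{23}$$

for every $x$ with $k\le\kappa K$ and every $\|v\|\le\epsilon$.

(b) There is a matrix with $\delta_{\lfloor\rho K\rfloor}\le\rho/(2-\rho)$ for which two distinct $K$-sparse signals, both with $k\le4$, have equal measurements.

*Proof:* For (a), we first compare RIP orders by averaging; see [17] for a comparison of this type. Let $M=\Phi^\top\Phi-I$, and let $h$ be supported on a set of size $s$. For a uniformly random subset $P$ of that set, of size $p\ge2$,

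$$\mathbb E\,h_P^\top Mh_P=\pi_2\,h^\top Mh+(\pi_1-\pi_2)\sum_iM_{ii}h_i^2,$$

where $\pi_1=p/s$ and $\pi_2=\pi_1(p-1)/(s-1)$. The left side has magnitude at most $\pi_1\delta_p\|h\|^2$, and $|M_{ii}|\le\delta_p$. Hence

$$\delta_s\le\Big(\frac{2(s-1)}{p-1}-1\Big)\delta_p.$$

Choose $c\in(0,1/2)$ so that $\delta_0:=d\,(2(1+2c)/\rho-1)<1$. With $p=\lfloor\rho K\rfloor$ and $b=\lceil cK\rceil$, we obtain $\delta_{K+b}\le\delta_0$ for large $K$. Condition (6) then holds with $\gamma=1/2$ and $\kappa=c(1-\delta_0^2)/(2\delta_0^2)$. Theorem 1 gives (23).

For (b), use (22) with $N=K$, $p=\lfloor\rho K\rfloor$ and $\mathbf e$ supported on $\{1,\dots,K\}$. The signal with $x_i=2^{-i}$ on this set has $k\le3$. Adding a small nonzero multiple of $\mathbf e$ preserves the measurements and, by continuity, keeps $k\le4$. □

For comparison, the sharp ℓ₁ threshold at these orders is $\rho/(4-\rho)$ [6]. At order $K$, the admissible constant for spread signals therefore rises from $1/3$ to $1$.

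*Arbitrary signals with random gains:* If the columns can be rescaled before sensing, the spread can be created artificially. Xu and Cho [18] used column rescaling to improve the phase transition of reweighted ℓ₁-minimization. Here it applies to any RIP matrix.

**Corollary 2:** Let $\Phi$, $K$ and $\kappa$ be as in Corollary 1(a), and put $Q=\lceil16/\kappa\rceil$. Let $\Gamma$ be diagonal, with independent entries uniform on $\{2^{-1},\dots,2^{-Q}\}$. Fix any $x$ and any $T$ of size $K$. With probability at least $1-KQe^{-K/(3Q)}$, the following holds for every $\|v\|\le\epsilon$. Run Algorithm 1 with $\Phi$ on $y=\Phi\Gamma x+v$, and multiply its output by $\Gamma^{-1}$. The result obeys (23), with both constants multiplied by $2^Q$.

*Proof:* Suppose a vector $f$ has at most $c$ of its magnitudes on $T$ in each interval $[2^j,2^{j+1})$. Optimizing over $\theta$ for each subset gives

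$$k(f)=\sup_{\theta>0}\sum_{i\in T}\big(2|f_i|/\theta-f_i^2/\theta^2\big)_+.$$

For $j\ge0$, at most $2c$ of the ratios $|f_i|/\theta$ lie in $[2^{-j},2^{1-j})$. Each contributes at most $\min(1,2^{2-j})$, and larger ratios contribute nothing. Thus $k(f)\le8c$.

For $f=\Gamma x$, at most $KQ$ dyadic intervals can be occupied. The count in each is a sum of independent Bernoulli variables, and its mean is at most $K/Q$. By the Chernoff bound, it exceeds $2K/Q$ with probability at most $e^{-K/(3Q)}$. Outside these events, $k(\Gamma x)\le16K/Q\le\kappa K$.

Apply Corollary 1(a) to $\Gamma x$, and use $\|\Gamma^{-1}\|\le2^Q$ and $\|(\Gamma x)_{T^c}\|_1\le\|x_{T^c}\|_1$. □

## V. CONCLUSION

After one firm thresholding pursuit enlarges the support estimates, GP-Wℓ₁ obeys the weighted-tail error bound under condition (5). This condition is weaker than that of [1] for every signal. With no votes, it is weaker than the Cai–Zhang condition for every sparse signal of nonconstant magnitude. For sufficiently spread amplitudes, the resulting threshold $\rho/(2-\rho)$ is optimal among all decoders. We do not claim that (5) is optimal for every combination of order, weights and amplitudes.
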